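# The Price of Information Gain in Time-Varying GP-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the dynamic regret of restarted and sliding-window GP-UCB depends on the maximum information gain $\gamma_T$, when the objective has total variation $P_T\ge1$ in RKHS norm. Zhou and Shroff bounded the regret of both algorithms by $\widetilde O(\gamma_T^{7/8}P_T^{1/4}T^{3/4})$. We show that, up to logarithms, the best worst-case rates are $\gamma_T^{5/6}P_T^{1/3}T^{2/3}$ for restarts and $\gamma_T^{5/8}P_T^{1/4}T^{3/4}$ for sliding windows. The lower bounds apply to the original algorithms, and the matching upper bounds need only a doubled confidence radius. The main ingredient is a kernel on $2m+1$ points for which multiplying the objective once by $1+\widetilde O(m^{-1/2})$ turns GP-UCB away from the maximizer until its next restart. On this kernel, the tuned restart algorithm is worse than the best known method by a factor $\sqrt{\gamma_T}$.

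## I. Introduction

In time-varying Bayesian optimization, a learner queries one point per round, observes a noisy value of the current objective $f_t$, and competes with the maximizer of $f_t$. A common approach is to run GP-UCB [2], [3] and discard old data, either at periodic restarts [4] or through a sliding window [5]. Zhou and Shroff [1] analyzed these two algorithms, R-GP-UCB and SW-GP-UCB, for objectives in a reproducing kernel Hilbert space (RKHS). They obtained the regret bound $\widetilde O(\gamma_T^{7/8}(1+P_T)^{1/4}T^{3/4})$. A bound of the same form holds for discounting [8], and for $d$-dimensional linear bandits the factor $d^{7/8}$ has been reduced to $d^{3/4}$ [7].

Better rates are known for other algorithms. On a finite domain $\mathcal X$, Hong et al. [9] obtain the leading term $(\gamma_T\ln|\mathcal X|)^{1/3}P_T^{1/3}T^{2/3}$. They also show that GP-UCB inside the change-detection scheme of [10] achieves $\gamma_TP_T^{1/3}T^{2/3}$. Algorithm-independent lower bounds appear in [5], [11], [12], and [11] gives a near-optimal elimination method for sup-norm variation. For linear bandits with changing action sets, Hu et al. [13] obtain $d^{5/6}P_T^{1/3}T^{2/3}$ by restarting a misspecification-adaptive method.

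These results do not determine the regret of the two simple algorithms. Zhao et al. [6] ask, in the linear case, whether the loss comes from the analysis or from the algorithm. They exhibit a query sequence on which least squares amplifies drift, but that sequence is chosen by hand. Lower bounds for specific forgetting algorithms are known for independent arms [14], where this amplification does not occur.

We determine the worst-case regret of both algorithms, including its dependence on $\gamma_T$. Our contributions are as follows.

- We prove that R-GP-UCB can amplify drift by a factor $\sqrt{\gamma_T}$. One kernel serves for every reset interval, every regularizer and every scale of the confidence radius. The drift only rescales the objective, and the noise may be Gaussian. The resulting exponent of $\gamma_T$ is $5/6$.
- We prove a lower bound for SW-GP-UCB with exponent $5/8$. For window size $w$, the drift term is $w^{3/2}P_T/\sqrt{\gamma_w}$, compared with $w^{3/2}P_T\sqrt{\gamma_w}$ in [1].
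- We give matching upper bounds that hold for every kernel.

A square-root amplification is familiar from misspecified linear bandits, where it is unavoidable for very large action sets [15]. In our example every $f_t$ lies in the RKHS, the domain is small, and other algorithms avoid the loss.

## II. Problem Statement and Preliminaries

In round $t=1,\dots,T$ the learner chooses $x_t$ in a compact set $\mathcal X$ and observes $y_t=f_t(x_t)+\eta_t$. The noise is conditionally $1$-sub-Gaussian, which includes zero noise. The dynamic regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_x f_t(x)-f_t(x_t)\Big).$$
We take $T\ge3$ and put $L=\ln T$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide absolute constants, and a tilde also hides powers of $L$.

**Regularity Assumptions.** The kernel $k$ is continuous with $k(x,x)\le1$. Each $f_t$ lies in its RKHS $\mathcal H$ and satisfies $\|f_t\|\le1$. This is the model of [1] with $B=R=1$.

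**Time-varying Assumptions.** The sequence $(f_t)$ is fixed in advance and satisfies $\sum_{t<T}\|f_{t+1}-f_t\|\le P_T$. We call a sequence satisfying both assumptions *admissible*.

**Surrogate Model.** Fix a regularizer $\lambda\ge1$. Given $n$ retained samples with Gram matrix $\mathbf K$, observations $\mathbf y$ and $\mathbf k(x)=(k(x_i,x))_{i\le n}$, the posterior mean and variance are
$$\mu_n(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad \sigma_n^2(x)=k(x,x)-\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf k(x).$$
We work with the width $s_n=\sigma_n/\sqrt\lambda$. The maximum information gain $\gamma_n$ is the largest value of $\frac12\ln\det(I+\mathbf K/\lambda)$ over $n$ points, with repetitions allowed. A kernel of rank $r$ has $\gamma_n\le\frac r2\ln(1+n)$. We write $\Gamma_n=\gamma_n+L$.

## III. Main Results

We describe the algorithms and then state the lower and upper bounds.

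### A. Algorithms

With $n$ retained samples, both algorithms query a maximizer of the index
$$I_n(x)=\mu_n(x)+b_ns_n(x).$$
The radius $b_n$ is $\sqrt\lambda$ times the usual multiplier $\beta$. R-GP-UCB discards all samples after each block of $H\le T$ rounds. SW-GP-UCB retains the latest $w<T$ samples. Ties are broken by any deterministic rule.

For $\delta\in[T^{-2},1/2]$ let
$$\rho_n=\sqrt\lambda+\sqrt{2(\gamma_n+1+\ln(1/\delta))}.$$
The *original rule* is $b_n=\rho_n$. For $\lambda=1$ this is the rule of [1], up to a shift of the window index by one. The *doubled rule* is $b_n=2\rho_n$.

### B. Regret Bounds

**Theorem 1.** *There is an absolute constant $C_0$ and, for every $m\ge5$, a linear kernel on $2m+1$ points with $\gamma_T\lesssim mL$ and the following property. Let $\kappa\ge1$, $K=C_0\kappa^2$ and $m\ge K^{28}$. Run R-GP-UCB with any $H$, any $\lambda$, and any radii that satisfy, for some $b\ge\sqrt\lambda$,*
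$$\sqrt\lambda\le b_n\le\kappa b\quad(n<H),\qquad b_n\ge b\quad(\lambda m\le n<H).\tag{1}$$
*Then for every $P_T\ge0$ there is an admissible sequence of positive multiples of one function for which, with zero noise,*
$$\mathbb E\,\mathcal R(T)\gtrsim K^{-15}\min\Big\{T,\ bT\sqrt{m/H}+\sqrt m\,HP_T\Big\}.\tag{2}$$
*Both rules satisfy (1) with $b\gtrsim\sqrt{\lambda+m}$ and $K\lesssim L$. For the original rule, (2) holds under every $\frac12$-sub-Gaussian noise. For the doubled rule, it holds under every $1$-sub-Gaussian noise.*

**Theorem 2.** *There are absolute constants $C,\tau_0>0$ such that, for all $m\ge1$ and $0<\tau\le\tau_0$, some linear kernel on $m+3$ points, depending only on $(m,\tau,T)$, has the following property. Run SW-GP-UCB with $\lambda=1$ and either rule, and let $P_T\ge1$. Its worst-case regret over noiseless admissible sequences is at least a constant times*

1. *$T/\sqrt{mL}$, if $w\le Cm^2L$;*
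2. *$mT/\sqrt w$, if $w\ge Cm^2L$;*
3. *$\min\{T,\,wP_T/\tau\}$, if $w\ge CmL/\tau^2$.*

**Theorem 3.** *Take any kernel and use the doubled rule with $\delta=T^{-2}$. With probability at least $1-1/T$,*
$$\text{R-GP-UCB:}\quad\mathcal R(T)\lesssim\rho_HT\sqrt{\gamma_H/H}+\sqrt{\Gamma_HL}\,HP_T,$$
$$\text{SW-GP-UCB:}\quad\mathcal R(T)\lesssim\rho_wT\sqrt{\gamma_w/w}+w^{3/2}P_T/\rho_w.$$

**Corollary 1.** *Let $1\le P_T\le T$. For every kernel, the rule of Theorem 3 with $\lambda=1$ and suitable $H$ and $w$ gives regret*
$$\widetilde O\big(\Gamma_T^{5/6}P_T^{1/3}T^{2/3}\big)\ \text{ for R-GP-UCB},\qquad O\big(\Gamma_T^{5/8}P_T^{1/4}T^{3/4}\big)\ \text{ for SW-GP-UCB}.$$
*Conversely, let $m\ge(C'L)^{28}$ for a large absolute constant $C'$, and use either rule.*

- *On one kernel with $\gamma_T\lesssim mL$, R-GP-UCB has worst-case regret $\widetilde\Omega(\min\{T,m^{5/6}P_T^{1/3}T^{2/3}\})$ for every $H$ and $\lambda$.*
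- *If $P_T\le T/m^{9/2}$, then on one kernel with $\gamma_T\lesssim mL$, SW-GP-UCB with $\lambda=1$ has worst-case regret $\widetilde\Omega(m^{5/8}P_T^{1/4}T^{3/4})$ for every $w$.*

**Remark.** (1) The bounds also match before tuning. For restarts this holds for every $H$. For windows it holds when $w$ exceeds a large multiple of $m^2L$, by taking $\tau^2=CmL/w$. In particular, the linear dependence on an unknown $P_T$ in [1] cannot be removed for a fixed $H$ or $w$.

(2) On the kernel of Theorem 1, the method of [9] has regret $\widetilde O(\sqrt{mT}+m^{1/3}P_T^{1/3}T^{2/3})$. For $P_T=1$ and $m\approx T^{2/5}$ this is $\widetilde O(T^{4/5})$, while R-GP-UCB has regret $\widetilde\Omega(T)$ for every reset interval.

(3) A smaller radius does not restore optimality. For any constant multiplier $\beta\ge1$ we may take $\kappa=1$, and (2) is at least of order $\min\{T,m^{1/2}P_T^{1/3}T^{2/3}\}$.

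(4) Lemma 2 of [1] and the last display of its sliding-window proof would give a drift term $wP_T$. Theorem 2 with $m=P_T=1$ and $w\approx T^{2/3}$ rules this out. It does not contradict the weaker bound stated as Theorem 2 of [1].

## IV. Proofs of Theorems

The main difficulty in the lower bounds is that the algorithm itself must produce the queries that amplify the drift. We first collect the standard facts used in all three proofs. We have not tried to optimize constants or powers of $K$.

### A. Feature Representation

Let $\varphi(x)=k(\cdot,x)$ and $V_n=\lambda I+\sum_{i\le n}\varphi(x_i)\varphi(x_i)^\top$. Then $\mu_n=V_n^{-1}\sum_iy_i\varphi(x_i)$, and
$$s_n(x)=\sup_{h\ne0}\frac{h(x)}{\|h\|_{V_n}},\qquad\|h\|_{V_n}^2=\lambda\|h\|^2+\sum_{i\le n}h(x_i)^2.\tag{3}$$
In particular $s_n(x)^2\le1/N_n(x)$, where $N_n(x)$ counts the retained samples at $x$.

Suppose that $y_i=h(x_i)+\xi_i+\eta_i$ with $h\in\mathcal H$, and put $E_n=\|\sum_i\eta_i\varphi(x_i)\|_{V_n^{-1}}$. Since $V_n(\mu_n-h)=\sum_i(\xi_i+\eta_i)\varphi(x_i)-\lambda h$, we have
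$$\|\mu_n-h\|_{V_n}\le\sqrt\lambda\|h\|+\|\xi\|_2+E_n.\tag{4}$$

We use the self-normalized inequality in Hilbert spaces [17]. For $R$-sub-Gaussian noise and a fixed first retained round, with probability at least $1-\delta$,
$$E_n\le R\sqrt{2\gamma_n+2\ln(1/\delta)}\quad\text{for all }n.\tag{5}$$

Finally, the log-determinant identity [2] and the subadditivity of $\gamma_n$ give
$$\sum_{i\le n}s_{i-1}(x_i)^2\le4\gamma_n,\qquad\rho_{n'}\le\sqrt{2n'/n}\,\rho_n\quad(n'\ge n\ge1).\tag{6}$$

### B. Proof of Theorem 1

The example has two groups of $m$ points, and the optimal value is a combination of their values with weights of order $\pm m^{-1/2}$. The objective increases slightly while both groups are still being explored. The worse group then receives only a limited number of further samples, so its estimates stay too low. These $m$ small errors add up at the maximizer.

Let $J_1=\{1,\dots,m\}$ and $J_2=\{m+1,\dots,2m\}$ be the *base points*, and let $\star$ be one more point. For orthonormal $e_0,\dots,e_{2m}$, define
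$$\varphi(j)=\frac{\ell e_0+e_j}{10}\quad(j\in J_\ell),\qquad\varphi(\star)=\sum_ja_j\varphi(j),\qquad a_j=\begin{cases}8/\sqrt m+2/m,&j\in J_1,\\-4/\sqrt m,&j\in J_2.\end{cases}$$
Then $\varphi(\star)=(2e_0+\sum_ja_je_j)/10$. Hence $k(j,j)\le0.05$ and $0.84\le k(\star,\star)\le1$, and the kernel has rank $2m$.

Every $z\in\mathbb R^{2m}$ defines a function $h\in\mathcal H$ with $h(j)=z_j$, $h(\star)=\sum_ja_jz_j$ and $\|h\|\le10\|z\|_2$. Taking $z$ to be a coordinate vector in (3) gives
$$s_n(j)^{-2}\le N_n(j)+100\lambda+81N_n(\star)/m.\tag{7}$$

For $0<\Delta\le K^{-10}$, let $f$ equal $2\Delta$ on $J_2$ and $\Delta+K^{-5}\Delta/(8\sqrt m+2)$ on $J_1$. Then
$$f(\star)=(2+K^{-5})\Delta,\qquad\|f\|\le12\Delta.$$
The norm bound follows by splitting off the function represented by $10\Delta e_0$. Set
$$M=10^{-6}b^2/\Delta^2,\qquad n_0=\lceil mM\rceil,\qquad\alpha=K^8/\sqrt m\le K^{-6}.$$
Note that $M\ge10^{-6}K^{20}\lambda$. Implied constants below do not depend on $C_0$, which is chosen last.

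Within a block, let $\mathcal E$ be the event that $E_n\le(b_n-\sqrt\lambda)/2$ for all $n<H$. Suppose that $\mu_n$ equals the posterior mean for observations $h(x_i)+\eta_i$, where $\|h\|\le1/2$. Then on $\mathcal E$, (3) and (4) give
$$h(x)+\tfrac12b_ns_n(x)\le I_n(x)\le h(x)+\tfrac32b_ns_n(x).\tag{8}$$

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Suppose that the objective is $f$ in the first $n_0$ rounds of a block and $(1+\alpha)f$ afterwards. If $H\ge C_1\lambda$, then $N_H(\star)\le H/2$ on $\mathcal E$.*

We first deduce the theorem. With zero noise, $\mathcal E$ always holds. In the two noisy cases it has probability at least $1/2$ by (5).

Suppose that $H\ge C_1\lambda$, and use the sequence of Lemma 1 in every block. Each query at a base point loses at least $K^{-5}\Delta$. There are at least $T/(2H)$ full blocks, so $\mathbb E\,\mathcal R(T)\gtrsim K^{-5}\Delta T$.

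The sequence has at most $4T/H$ jumps, each of norm at most $12\alpha\Delta$. It has no jumps if $\Delta\le10^{-3}b\sqrt{m/H}$, since then $n_0\ge H$. It is therefore admissible for
$$\Delta=\min\Big\{K^{-10},\ \max\Big\{10^{-3}b\sqrt{m/H},\ \frac{\sqrt m\,HP_T}{48K^8T}\Big\}\Big\},$$
and (2) follows.

If $H<C_1\lambda$, use the stationary objective $-f$ with $\Delta=K^{-10}$. For $n\le\lambda/10$ we have $V_n\preceq1.1\lambda I$, so $\sqrt\lambda s_n(\star)\ge0.87$, whereas $\sqrt\lambda s_n(j)\le0.23$. By (8) the algorithm queries $\star$ and loses at least $\Delta$. This covers a constant fraction of each block, so (2) holds again.

It remains to check (1) for the two rules. Querying each point of $J_1$ exactly $\lfloor\lambda\rfloor$ times shows that $\gamma_n\gtrsim m$ for $n\ge\lambda m$. Thus $b_n\gtrsim\sqrt{\lambda+m}$ in that range, while $b_n\lesssim\sqrt{\lambda+mL}$ for all $n\le T$. Hence we can take $\kappa\lesssim\sqrt L$. ∎

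*Proof of Lemma 1.* We use two claims, both on $\mathcal E$.

**Claim 1.** *For all $x$ and all $n\le\min\{n_0,H\}$, we have $N_n(x)\lesssim\lambda+n/m$. If $n_0\le H$, then $M/100\le N_{n_0}(j)\lesssim M$ for every base point $j$.*

**Claim 2.** *For $n_0\le n\le H$, we have $N_n(j)\le KM$ for all $j\in J_1$, and $N_n(\star)\le\bar M:=\lceil K^{11}M\rceil$.*

If $H\le n_0$, the lemma follows from Claim 1 with $C_1$ large. Otherwise it follows from Claim 2, because $\bar M\le mM/2\le H/2$.

**Proof of Claim 1.** Let $n<\min\{n_0,H\}$ and $\bar s=\max_xs_n(x)$. Some base point has at most $n/(2m)$ samples, so (7) gives
$$\bar s^{-2}\le100\lambda+82n/m.$$
If $n<\lambda m$, then $b_n\bar s\ge182^{-1/2}$. Otherwise $b_n\bar s\ge b/\sqrt{182M}$. In both cases $b_n\bar s\ge24\Delta$.

Since $0\le f\le3\Delta$, (8) shows that the next query $x$ satisfies $s_n(x)\ge\bar s/4$. Hence $N_n(x)\le16\bar s^{-2}$, which proves the upper bounds.

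For the lower bound, some point has at least $M/3$ samples at time $n_0$. Just before its last query, its squared width was at most $4/M$, so $\bar s^2\le64/M$. Widths do not increase within a block. By (7), every base point therefore satisfies
$$N_{n_0}(j)\ge M/64-100\lambda-O(M/m)\ge M/100.$$

**Proof of Claim 2.** The bounds hold at $n_0$ by Claim 1. Assume that they hold at some $n<H$.

We first compute the effect of the drift. The drift residuals are $\xi_i=\alpha f(x_i)\mathbf 1\{i>n_0\}$. Their average at $x$ is
$$r(x)=\alpha f(x)\Big(1-\frac{N_{n_0}(x)}{N_n(x)}\Big)\in[0,3\alpha\Delta],$$
with $r(\star)=0$ if $\star$ has no samples. Write $N_\star=N_n(\star)$ and
$$\chi=\sum_ja_jr(j),\qquad v=\sum_j\frac{a_j^2}{N_n(j)}.$$
Then $|\chi|\lesssim K^8\Delta$. Claim 1 and the induction hypothesis give $64/(KM)\le v\lesssim1/M$.

Let $g\in\mathcal H$ minimize $\sum_i(g(x_i)-\xi_i)^2$. Its normal equations are
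$$N_n(j)\big(g(j)-r(j)\big)+a_jN_\star\big(g(\star)-r(\star)\big)=0.$$
Together with $g(\star)=\sum_ja_jg(j)$, they give
$$g(\star)=\frac{\chi+N_\star v\,r(\star)}{1+N_\star v},\qquad g(j)=r(j)+\frac{a_j}{N_n(j)}\cdot\frac{N_\star(r(\star)-\chi)}{1+N_\star v}.$$
Since $N_\star/(1+N_\star v)\le1/v$, we obtain
$$|g(j)|\lesssim K^9\Delta/\sqrt m\le K^{-5}\Delta,\qquad\|g\|\lesssim K^9\Delta\le1/K.$$
Replacing $\xi_i$ by $g(x_i)$ does not change $\mu_n$, by the normal equations. So (8) holds with $h=f+g$. In particular,
$$I_n(j)\ge2\Delta-O(K^{-5}\Delta)+\tfrac12bs_n(j)\qquad(j\in J_2).\tag{9}$$

A point $j\in J_1$ has $f(j)\le1.1\Delta$. By (8) and (9), it can be queried only if $\frac32\kappa b/\sqrt{N_n(j)}\ge\Delta/2$. This forces $N_n(j)\le9\cdot10^6\kappa^2M\le KM-1$, so the first bound persists.

For the second bound, it suffices to show that $\star$ is not queried when $N_\star=\bar M$. In that case $K^{10}\le1+\bar Mv\lesssim K^{11}$ and $\kappa b/\sqrt{\bar M}\lesssim K^{-5}\Delta$. Thus (8) gives
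$$I_n(\star)\le2\Delta+\frac{\chi}{1+\bar Mv}+O(K^{-5}\Delta).\tag{10}$$

*Case 1: some $j\in J_2$ has $N_n(j)\le K^2M$.* By (7), $bs_n(j)\gtrsim\Delta/K$. The fraction in (10) is $O(K^{-2}\Delta)$. By (9), $I_n(j)>I_n(\star)$.

*Case 2: every $j\in J_2$ has $N_n(j)>K^2M$.* The ratio $N_{n_0}(j)/N_n(j)$ is at least $1/(100K)$ on $J_1$ and is $O(K^{-2})$ on $J_2$. Hence
$$\chi=\alpha f(\star)-\alpha\sum_ja_jf(j)\frac{N_{n_0}(j)}{N_n(j)}\le3\alpha\Delta-K^8\Delta\Big(\frac{0.08}K-O(K^{-2})\Big)\le-\frac{K^7\Delta}{20}.$$
The fraction in (10) is therefore negative, with magnitude $\gtrsim K^{-4}\Delta$. By (9), every point of $J_2$ has a larger index than $\star$. This completes the induction. ∎

### C. Proof of Theorem 2

We use two nearly parallel features, as in the example of [6], and steer the algorithm into querying them in long runs. A large change elsewhere can then be hidden at a cost of $O(\tau)$ per run.

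Let $b^*=C_2\sqrt{mL}$, with $C_2$ an absolute constant, bound the radii of both rules for all kernels on $m+3$ points. Put $\varsigma=1/(100b^*)$. For orthonormal $e,e',e_1,\dots,e_m$, define
$$\varphi(\pm)=\tfrac12(e\pm\tau e'),\qquad\varphi(\star)=\tfrac12e',\qquad\varphi(j)=\varsigma e_j\quad(1\le j\le m).$$
We write $(p,q)$ for the function with values $p\pm\tau q$ at $\pm$, value $q$ at $\star$, and value $0$ elsewhere. Its norm is $2\sqrt{p^2+q^2}$. Let $N_+,N_-,N_\star$ be the counts in the current window.

**Parts 1 and 2.** Take the stationary objective $(0,\Delta)$, and suppose that $N_\star\ge0.9w$. By (3),
$$s(\star)^2\le(4+0.9w)^{-1},\qquad s(+)^2\ge(4+0.1w)^{-1},\qquad\max_js(j)^2\ge(\varsigma^{-2}+w/m)^{-1}.$$
Let $\bar s$ be the largest width among $+,1,\dots,m$. Then $1.09s(\star)\le\bar s\le1$. By (4), $|\mu(x)-f_t(x)|\le2\Delta s(x)$ for all $x$. So one of these points has index at least $I(\star)+0.08b_n\bar s-5\Delta$, and $\star$ is not queried if $\Delta\le b_n\bar s/100$.

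If $w\le4m/\varsigma^2$, we can take $\Delta\gtrsim\varsigma$. Otherwise $n\ge0.9w\ge m\lceil\varsigma^{-2}\rceil$, so $\gamma_n\ge\frac m2\ln2$, and we can take $\Delta\gtrsim m/\sqrt w$.

In either case, any $w+1$ consecutive rounds contain at most $\lceil0.9w\rceil\le0.9(w+1)$ queries of $\star$. The regret is $\gtrsim\Delta T$, which proves parts 1 and 2.

**Part 3.** Put $\epsilon=b^*/\sqrt w$. We fix a large absolute constant $D$. We then choose $C$ large and $\tau_0$ small, so that $D^5\epsilon/\tau$ and $\tau$ are sufficiently small and $w$ is sufficiently large.

Let $f^0=(1/8,0)$ and $t_0=\lceil w/2\rceil$. We first design the observations, and afterwards the functions that produce them. Queries at $\pm$ are answered by $1/8+u_t$, and all other queries by $0$.

**Lemma 2.** *There are numbers $u_t$, equal to zero for $t\le t_0$ and with $|u_t|\le2D^5\epsilon$, such that after round $t_0$ the algorithm queries only $+$ and $-$. In any $w$ consecutive rounds after $t_0$, it switches between them $O(1)$ times, and $(u_t)$ has total variation $O(D^5\epsilon)$.*

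Given the lemma, set $f_t=f^0$ for $t\le t_0$. For $t>t_0$, set
$$f_t=(1/8+u_t\mp\tau/4,\ 1/4)\qquad\text{when }x_t=\pm.$$
These functions have norm at most $1$ and produce the prescribed observations. The run is deterministic, so the sequence can be fixed in advance.

Each round after $t_0$ loses at least $1/8-u_t\ge1/16$. The first jump has norm at most $0.6$, and each subsequent stretch of $w$ rounds has variation $O(\tau)$. Freeze $f_t$ just before the budget would be exceeded. Since $P_T\ge1$ and $t_0\le T/2$, the regret is $\gtrsim\min\{T,wP_T/\tau\}$. ∎

*Proof of Lemma 2.* Let $d=N_+-N_-$, and let $S_\pm$ be the sum of the $u_t$ over the samples at $\pm$ in the window. In the coordinates $(p,q)$, the quadratic form (3) has matrix
$$W=\begin{pmatrix}4+N_++N_-&\tau d\\\tau d&4+N_\star+\tau^2(N_++N_-)\end{pmatrix}.$$
The posterior mean is $f^0+W^{-1}\big(S_++S_--\frac12,\ \tau(S_+-S_-)\big)^\top$. Also $s(+)^2-s(-)^2=-4\tau^2d/\det W$. It follows that $I(+)-I(-)=2\tau^2Z/\det W$, where
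$$Z=(4+2N_-)S_+-(4+2N_+)S_--d\,\Psi,\qquad\Psi=\frac{2b_n}{s(+)+s(-)}-\frac12.\tag{11}$$
Since $(4+w)^{-1/2}\le s(\pm)\le1$, we have $0<\Psi\le2\epsilon w$. Since $h(\star)=(h(+)-h(-))/(2\tau)$ for all $h\in\mathcal H$, (3) gives
$$s(\star)^2\le\min\Big\{\frac1{N_\star},\ \frac1{4\tau^2}\Big(\frac1{N_+}+\frac1{N_-}\Big)\Big\}.\tag{12}$$
The points $1,\dots,m$ always have index at most $1/100$.

*The first $t_0$ rounds.* By (4), $I(\pm)\ge1/8$ and $I(\star)\le2b^*s(\star)$. So the points $1,\dots,m$ are not queried. By (11), the less sampled of $+$ and $-$ is preferred, and $|d|\le1$ throughout. By (12), $\star$ is queried only during the first $O((b^*/\tau)^2)\le w/100$ rounds.

*Later rounds.* Suppose that $N_\pm\ge w/10$ and that all $|u_t|\le2D^5\epsilon$. By (4) and (12), the indices of $+$, $-$ and $\star$ are within $O(D^5\epsilon/\tau)\le1/100$ of their values under $f^0$. The next query is then $+$ or $-$, according to the sign of $Z$. We check the counts after describing the construction.

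**Claim 3.** *Suppose that the window is full, contains only $\pm$, and has all $|u_t|\le A$, where $A\ge\epsilon$. Then $|Z|\lesssim Aw^2$. Suppose also that the next $\ell\le w$ rounds all query the same point $\pm$ with $u_t=u$, and that both counts stay at least $w/10$. Then $Z$ changes by*
$$\pm(4+2N_\mp)\ell u+O(\ell Aw),$$
*where $N_\mp$ is the final count.*

**Proof of Claim 3.** The first bound follows from (11). As $Z$ is affine in $u$ with the displayed coefficient, it remains to treat $u=0$. Then $|S_\pm|\le Aw$. One round changes $N_\pm$ by at most $1$ and $S_\pm$ by at most $A$. It changes $W$ by a factor $1+O(1/w)$ in the semidefinite order. The radius is constant for a full window, so $\Psi$ changes by $O(\epsilon)$. Hence $Z$ changes by $O(Aw)$ per round, which proves the claim.

We now choose $u_t$ in four segments. By the symmetry of (11), assume that round $t_0+1$ queries $+$.

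1. Use $u_t=D\epsilon$ through round $\lceil1.1w\rceil$. After $\ell\ge1$ such rounds, $S_+=\ell D\epsilon$, $S_-=0$ and $|d|\le\ell+2$. Hence $Z\ge\ell\epsilon w(D/5-6)>0$, and all these rounds query $+$. At the end, the window is full and contains no sample at $\star$.
2. Use $u_t=-D^2\epsilon$ as long as $+$ is queried. By Claim 3 with $A=D\epsilon$, this lasts $O(w/D)\le w/100$ rounds. The algorithm then selects $-$, so $Z\le0$.
3. Use $u_t=D^3\epsilon$ through round $t_0+w$. By Claim 3 with $A=D^2\epsilon$, we have $Z<0$ after each of these rounds. They all query $-$.
4. Use $u_t=-D^4\epsilon$ until the first round $t_1$ after which $Z$ would be nonnegative. By Claim 3 with $A=D^3\epsilon$, this takes at most $w/100$ rounds. Using $u_{t_1}=D^5\epsilon$ instead would leave $Z<0$, by Claim 3 with $\ell=1$ and $A=D^4\epsilon$. Choose $u_{t_1}\in[-D^4\epsilon,D^5\epsilon]$ so that $Z=0$.

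The counts stay at least $w/10$ throughout. In segments 1 and 2, the window retains all rounds in $(0.12w,t_0]$, where the counts of $+$ and $-$ differ by at most two. In segments 3 and 4, $N_-$ does not decrease, and at least $w/2$ samples of segment 1 remain in the window.

Finally, extend the $w$ queries and values ending at $t_1$ periodically. Along this sequence the counts and sums never change, so $Z=0$ after every round $t\ge t_1$.

We perturb the values to break these ties. With the queries fixed, the value of $Z$ after round $t$ is affine in $u_{t_1},\dots,u_t$, and its coefficient on $u_t$ is nonzero. By solving a finite triangular system, we can make $Z$ equal to $\zeta$ before each prescribed query of $+$ and to $-\zeta$ before each prescribed query of $-$. As $\zeta\downarrow0$, the solution tends to the periodic values.

For small $\zeta>0$, the algorithm therefore follows the periodic queries. Each period has $O(1)$ switches and variation $O(D^5\epsilon)$. ∎

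### D. Proof of Theorem 3

Work on the event that (5) holds for each of the $T$ possible first retained rounds. Its probability is at least $1-1/T$. Small drift is absorbed by the enlarged radius, as in [10], [15], [16]. For restarts, we control larger drift by comparing each query with the average of the earlier ones.

**Restarts.** Consider a block of length $H'\le H$, with first objective $f$ and total variation $\varepsilon$. Put $r_n=\max f-f(x_n)$ and $R_n=\sum_{i\le n}r_i$. The dynamic regret of the block is at most $R_{H'}+2\varepsilon H$. By (4),
$$\|\mu_n-f\|_{V_n}\le\rho_n+\varepsilon\sqrt n.$$

Let $n_1$ be the first $n<H'$ with $\varepsilon\sqrt n>\rho_n$, or $H'$ if there is none. For $n<n_1$ we have $|\mu_n-f|\le2\rho_ns_n$, so $r_{n+1}\le4\rho_ns_n(x_{n+1})$. By (6),
$$R_{n_1}\le8\rho_{n_1}\sqrt{n_1\gamma_H}.$$
This suffices if $n_1=H'$.

Otherwise $R_{n_1}/n_1\le8\varepsilon\sqrt{\gamma_H}$. For $n\ge n_1$, (6) gives $\rho_n\le2\varepsilon\sqrt n$, so $\|\mu_n-f\|_{V_n}\le3\varepsilon\sqrt n$. By (3) and Cauchy–Schwarz,
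$$\max_xI_n(x)\ge\frac1n\sum_{i\le n}\mu_n(x_i)\ge\max f-\frac{R_n}n-3\varepsilon.$$
On the other hand, $I_n(x_{n+1})\le f(x_{n+1})+7\varepsilon\sqrt n\,s_n(x_{n+1})$. Combining the two inequalities gives
$$\frac{R_{n+1}}{n+1}\le\frac{R_n}n+\frac{3\varepsilon}{n+1}+\frac{7\varepsilon\,s_n(x_{n+1})}{\sqrt{n+1}}.$$
Summing over $n$ and using (6), we obtain
$$R_{H'}/H'\le\varepsilon\big(8\sqrt{\gamma_H}+3L+14\sqrt{\gamma_HL}\big).$$
There are at most $2T/H$ blocks, and their variations sum to at most $P_T$. The first bound follows.

**Sliding windows.** Let $\varepsilon_t$ be the variation from the oldest retained round to round $t$. Then $\sum_t\varepsilon_t\le wP_T$. Hence at most $\sqrt2\,w^{3/2}P_T/\rho_w$ rounds have $\varepsilon_t>\rho_w/\sqrt{2w}$, and each loses at most $2$.

In any other round, with $n$ retained samples, (6) gives $\varepsilon_t\sqrt n\le\rho_n$. By (4) with $h=f_t$, that round loses at most $4\rho_ws(x_t)$.

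Split the horizon into groups of $w$ consecutive rounds. The window contains all earlier samples of the current group, so by (6) the widths in a group sum to at most $2\sqrt{w\gamma_w}$. The second bound follows. ∎

### E. Proof of Corollary 1

For $\lambda=1$ and $\delta=T^{-2}$, $\rho_n$ is of order $\sqrt{\Gamma_n}$. For restarts, apply Theorem 3 with $H=\min\{T,\lceil\Gamma_T^{1/3}(T/P_T)^{2/3}\rceil\}$. When $H=T$, use $\Gamma_T\lesssim T$.

For windows, take the smallest $w<T$ with $w^2\ge\Gamma_w^{3/2}T/P_T$. Minimality gives $w\le2\Gamma_w^{3/4}\sqrt{T/P_T}$, so both terms in Theorem 3 are $O(\Gamma_w^{5/8}P_T^{1/4}T^{3/4})$. If no such $w$ exists, then $\Gamma_T\gtrsim T^{2/3}$, and the trivial bound $2T$ suffices.

The restart lower bound follows from Theorem 1 and
$$mT/\sqrt H+\sqrt m\,HP_T\ge m^{5/6}P_T^{1/3}T^{2/3}.$$

For the window lower bound, put $w_*=m^{3/4}\sqrt{T/P_T}\ge m^3$ and $\tau^2=CmL/w_*\le\tau_0^2$. If $w\le w_*$, parts 1 and 2 of Theorem 2 give regret $\gtrsim mT/\sqrt{w_*L}$. If $w\ge w_*$, part 3 gives regret $\gtrsim\min\{T,w_*^{3/2}P_T/\sqrt{mL}\}$. Both are $\gtrsim m^{5/8}P_T^{1/4}T^{3/4}/\sqrt L$. ∎

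## V. Conclusion

We determined, up to logarithms, how the worst-case regret of R-GP-UCB and SW-GP-UCB depends on the information gain. The exponent $7/8$ of [1] can be replaced by $5/6$, with a better rate in $T$, for restarts, and by $5/8$ for sliding windows. Neither exponent can be lowered at its rate in $P_T$ and $T$.

The lower bounds are worst-case over kernels, and the sliding-window construction uses noiseless observations. We leave open whether the same amplification occurs for Matérn kernels on a cube, and whether the upper bounds hold without doubling the radius.
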